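# Exact Masking for Deconfounded Imitation Learning under Every Seed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imitating policy can fail by relying on observations that are correlated with the expert's actions but do not cause them. Pfrommer, Bai, Lee and Sojoudi proposed masking such observations through initial state interventions. Their main theorem states that, in a faithful system, no causal observation is masked in the limit, for almost every uniform law of a hidden seed. We give an algorithm that is conservative for *every* seed law, without faithfulness, even if the seed influences every observation and action. When the sensor ignores earlier observations, the mask is *exact*. These guarantees require time-invariant mechanisms with bounded memory, positive sensor and policy densities, and controllable dynamics. We also determine the minimax number of trajectories, and show that five time steps are necessary and sufficient for reactive experts. Under the earlier hypotheses alone, we show that the earlier theorem needs a correction, supply one, and reduce its exceptional set to countably many curves. No algorithm can improve on that dimension.

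## I. INTRODUCTION

Imitation learning fits a control policy to demonstrations. The fitted policy may predict the demonstrations well and still act poorly, because prediction does not distinguish the causes of an action from its side effects. This failure is known as *causal confusion* [2].

The standard illustration is a dashboard light that shows when a driver has braked [2]. A learner may copy the light and ignore the road. For a harder case, take a gauge that displays the vehicle's state but that the driver never reads. Suppose also that unrecorded weather affects both the gauge and the driving throughout each trip. The gauge then responds to state interventions, and no recorded variables screen it off from the actions.

De Haan et al. [2] remove nuisance observations using expert queries or rewards. Pfrommer et al. [1] need neither. They randomize the initial state and retain an observation when some state coordinate is dependent on both that observation and an action. Their guarantee is asymptotic and excludes a null set of seed laws. It is also one-sided, and their rule generally retains the gauge.

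Other treatments of hidden confounding use a known causal diagram [3], instruments [4], or a confounder with few values [5]. Faithfulness is known to be typical [6]. It can be weakened using interventions [7], although that work leaves cancellation by latent confounders open.

Our method is closest to work on time symmetries. This includes partial exchangeability [8] and the comparison of matched periods in panel data [9], [10]. In particular, Ver Steeg and Galstyan [11] show that absence of influence between binary processes forces symmetries that survive arbitrary static confounding. They suggest that these symmetries may also be sufficient as the sequence length grows. Conservative masking needs such a converse: influence must always break the symmetry. We prove it for our model at a fixed trajectory length.

Section III presents the method, Section IV its guarantees, and Section V two examples.

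## II. NOTATION AND BACKGROUND

We write $[n]=\{1,\dots,n\}$, $x_{s..t}=(x_s,\dots,x_t)$, and $x^{-j}$ for $x$ without coordinate $j$. For $x\in[0,1]$, put $\bar x=2x-1$. The uniform law on an interval is $\mathcal U(w_0,w_1)$.

### A. System model

The state $S_t$, observation $O_t$ and action $A_t$ lie in unit cubes of dimensions $d_{\mathcal S},d_{\mathcal O},d_{\mathcal A}$. Let $X_t=(S_t,O_t,A_t)$. A hidden seed $W$, with values in any measurable space, is drawn once per trajectory. Variables are generated in the order $W,S_1,O_1,A_1,S_2,\dots$.

Given everything earlier and $W=w$, the state $S_{t+1}$ has density $p(\cdot\mid S_t,A_t)$. The observation has density $e_{t,w}$, called the *sensor*, and the action has density $q_{t,w}$, called the *policy*. None of these is known to the learner. A string of consecutive values is *feasible* if $p>0$ at each of its state transitions.

The learner sees $N$ independent trajectories. The joint law of $(W,S_1)$ is arbitrary. An *initial state intervention* is the case where $S_1$ is drawn from a chosen law $\tilde P$, independently of $W$.

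### B. The earlier guarantee

The setting of [1] is a structural causal model with a real seed and the following properties.

- **(P1)** The causal graph is invariant under time shifts.
- **(P2)** An observation with an edge into an action has a state parent at its own time step.
- **(P3)** If $O^j_t$ has an edge into an action, it has one into an action before time $t+H$.
- **(P4)** Interventional laws have bounded densities and are continuous in total variation. In particular, the law $K^Y_w(s)$ of a later node $Y$, given $W=w$ and $\mathrm{do}(S_1=s)$, is continuous in $s$ and $w$.
- **(P5)** If $S_1^i$ is an ancestor of $Y$, then for every $w$ the law $K_w^Y(s)$ varies with $s^i$.

Property (P5) records how faithfulness enters the proof in [1], where it is applied at each fixed seed value.

The algorithm of [1] retains $j$ if Hoeffding's test finds some $S_1^i$ to be marginally dependent on both $O_1^j$ and some $A_t^k$ with $t\le H$. Theorem 1 of [1] asserts that this retains every causal observation as $N\to\infty$, for every positive density $\tilde P$ and almost every seed law $\mathcal U(w_0,w_1)$.

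### C. Kernel tests

Let $\Phi$ be the feature map of the kernel $\exp(-\|x-x'\|^2)$, in any dimension. It is Lipschitz, has unit norm, and satisfies $\Phi(x,y)=\Phi(x)\otimes\Phi(y)$. We use two published facts.

First, $\int\Phi\,d\nu\ne0$ for every nonzero finite signed Borel measure $\nu$ [12].

Second, let $\xi_1,\dots,\xi_N$ be i.i.d. in a Hilbert space, with $\|\xi_n\|\le M$ and $\mathbb E\|\xi_n\|^2\le\tau^2$. By [13, Lemma 2], with probability at least $1-\delta$,

$$
\Big\|\frac1N\sum_n\xi_n-\mathbb E\xi_1\Big\|\le\frac{2M\log(2/\delta)}N+\sqrt{\frac{2\tau^2\log(2/\delta)}N}.\tag{1}
$$

## III. PROBLEM STATEMENT AND METHOD

We study the following question.

> *Can demonstrations alone reveal exactly which observations the expert uses, whatever the law of the hidden seed?*

Our contributions are:

1. An algorithm that is conservative for every seed law without faithfulness, and exact for sensors that ignore earlier observations.
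2. Matching bounds on the number of trajectories, and the minimal trajectory length for reactive experts.
3. A corrected and sharp form of the earlier theorem under (P1)–(P5).

### A. Assumptions

The first two contributions replace (P1)–(P5) with three assumptions.

**Assumption 1.** There is a known $H\ge1$ such that, for all $t>H$,

$$
e_{t,w}=e_w(o_t\mid x_{t-H..t-1},s_t),\qquad q_{t,w}=q_w(a_t\mid x_{t-H..t-1},s_t,o_t).
$$

This asks for invariant mechanisms, whereas (P1) concerns only the graph. Proposition 5 shows that graph invariance would not suffice. The first $H$ steps may have different mechanisms, and dependence on $w$ is unrestricted.

**Assumption 2.** The densities $p,e_{t,w},q_{t,w}$ are jointly measurable, continuous for each fixed $w$, and bounded by some $B>1$. The sensor and policy are everywhere positive.

Some positivity is needed for exactness. If two observations always agree, demonstrations cannot show which one is read.

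**Assumption 3.** There is a known $R\ge1$ such that every state can be joined to every state by a feasible string with exactly $R$ transitions.

This controllability condition permits $p$ to vanish.

Call observation $j$ *causal* if the following holds for a set of seeds of positive probability: two feasible histories that differ in a single value of observation $j$ give different action densities under $q_w$. Otherwise call it a *nuisance*. In a faithful time-invariant graph, any edge from observation $j$ to an action makes $j$ causal. Indeed, a nuisance is independent of a late action given the seed and all other earlier variables.

For each $j$, fix a *context* $C_t$. This is a list of $d\ge1$ coordinates of $(X_{t-H..t-1},S_t,O_t)$, in the same relative positions for all $t$, that contains no value of observation $j$. A nuisance $j$ is *passive* if

$$
e_w=e_w^j(o_t^j\mid c_t)\,e_w^{-j},\tag{2}
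$$

where $e_w^j$ is a conditional density and $e^{-j}_w$ involves no value of observation $j$. Every nuisance is passive in either of these cases:

- The observation coordinates have independent noises and parents among $S_t,A_{t-1},W$, as in [1, Fig. 1]. Take $C_t=(S_t,A_{t-1})$.
- The sensor ignores earlier observations, but its coordinates are arbitrarily dependent. Take all permitted coordinates as the context.

### B. Derivation

Suppose the same context occurs at two times in one trajectory. By (2), exchanging the two values of a passive observation leaves the likelihood unchanged. This holds for each seed, so it survives averaging over seeds.

For a causal observation, the exchange changes the likelihood by a multiple of a $2\times2$ determinant $D_w$. Its sign may vary with $w$, so its average may vanish. However, the same situation can recur later in the trajectory, under the same seed. Applying the exchange in both places produces $D_w^2$, which cannot cancel. Obtaining a square from replicates is the idea behind Hoeffding's statistic [14]. Here the replicates must be found within a single closed-loop trajectory.

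We therefore leave room for four windows. Put

$$
G=2H+R+1,\qquad t_k=1+kG-H\quad(k\in[4]),\qquad T=4G+1.
$$

Let $V=(O_1,A_1,X_{2..T})$, and let $\sigma_j$ exchange $o^j_{t_1}$ with $o^j_{t_2}$. Divide the context space into $m^d$ cubes of side $1/m$. Set $I_m(v)=m^d$ if $c_{t_1}$ and $c_{t_2}$ lie in the same cube, and $I_m(v)=0$ otherwise. Our statistic is

$$
\hat\Delta_j=\Big\|\frac1N\sum_{n=1}^N I_m(V_n)\big(\Phi(V_n)-\Phi(\sigma_jV_n)\big)\Big\|.\tag{3}
$$

It takes $O(N^2)$ kernel evaluations. Only one pair of contexts is matched; the second exchange appears only in the proof.

### C. Imitation Learning Workflow

As in [1], [2], one learns an observation encoder, collects demonstrations, computes a mask, and clones the expert on the retained coordinates. We change the third step.

> **Algorithm 1 (exchange test).** Given $m$ and $\gamma>0$, compute (3) for each $j$. Mask $j$ if $\hat\Delta_j\le\gamma$.

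When only (P1)–(P5) are available, we use the conditional resampling of Candès et al. [15]. This is possible because the learner chooses $\tilde P$.

> **Algorithm 2 (resampling test).**
> 1. For each trajectory and each $i$, form $\tilde S^{(i)}$ from $S_1$ by independently redrawing coordinate $i$ from $\tilde P(\cdot\mid S_1^{-i})$. No new rollout is needed.
> 2. Say that $i$ *reaches* a node $Y$ if the sample mean of $\Phi(S_1,Y)-\Phi(\tilde S^{(i)},Y)$ has norm above $N^{-1/4}$.
> 3. Retain $j$ if some $i$ reaches both $O_1^j$ and some $A_t^k$ with $t\le H$. Otherwise mask $j$.

## IV. THEORETICAL GUARANTEES

Theorem 1 is our main result. Theorem 2 and Proposition 3 determine the data it requires. Theorem 4 and Proposition 5 treat the earlier hypotheses. Full proofs are in the appendix. Below, "eventually" means almost surely for all sufficiently large $N$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $(W,S_1)$ have any joint law, and take $m=\lceil N^{1/(2d)}\rceil$. Then $\hat\Delta_j$ converges almost surely to a constant $\Delta_j$, with*

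$$
\Delta_j>0\ \text{ for every causal } j,\qquad \Delta_j=0\ \text{ for every passive } j.
$$

*Moreover, Algorithm 1 has the following properties.*

*(a) With $\gamma=1/\log N$, it eventually retains every causal observation.*

*(b) With the same $\gamma$, it eventually masks every passive $j$ satisfying*

$$
\sup_w\|e^j_w(\cdot\mid c)-e_w^j(\cdot\mid c')\|_1\le\omega(\|c-c'\|_\infty)
$$

*for some nondecreasing $\omega$ with $\omega(h)\log(1/h)\to0$ as $h\to0$.*

*(c) With any fixed $0<\gamma<\min_{j\text{ causal}}\Delta_j$, it eventually retains every causal observation and masks every passive one.*

*Proof sketch (informal).* For a causal $j$, we construct four trajectories that differ only by two exchanges. The alternating sum of their densities is $\mathbb E[\kappa D_W^2]>0$, for a nonnegative weight $\kappa$. Hence the first exchange changes the density at some point where the contexts agree, and (3) detects this. ∎

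The mask is thus exact whenever all nuisances are passive. Any Hölder condition suffices in (b), and its exponent need not be known.

For a finite-sample bound, fix the dimensions and $H,R,B$, together with $\beta\in(0,1]$ and $L>0$. Let $\mathcal C$ be the class of systems satisfying Assumptions 1–3 whose densities are $\beta$-Hölder with constant $L$, for each $w$. Constants below depend only on these fixed quantities.

**Theorem 2.** *(a) There are constants $C_1,C_2$ such that the following holds on $\mathcal C$, for all $\Delta,\delta\in(0,1)$. Take $\gamma=\Delta/2$, $m=\lceil C_1\Delta^{-1/(2\beta)}\rceil$ and*

$$
N\ge C_2\,\Delta^{-2-d/(2\beta)}\log(2d_{\mathcal O}/\delta).
$$

*With probability at least $1-\delta$, Algorithm 1 retains every $j$ with $\Delta_j\ge\Delta$ and masks every passive $j$.*

*(b) The exponent is optimal for the context $(S_t,A_{t-1})$. For every sufficiently small $\Delta$, there are two systems in $\mathcal C$ such that observation 1 is passive in one, and causal with $\Delta_1\ge\Delta$ in the other. Any rule that errs with probability at most $1/3$ on both needs $\Omega(\Delta^{-2-d/(2\beta)})$ trajectories of length $T$, even if it chooses initial states adaptively.*

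For reactive experts we can also find the shortest usable trajectory.

**Proposition 3.** *Consider systems satisfying Assumptions 1–2 with $H=1$, $p>0$,*

$$
e_w=\prod_je_w^j(o_t^j\mid s_t,a_{t-1}),\qquad q_w=q_w(a_t\mid s_t,o_t).
$$

*Theorem 1 holds for them with context $(S_t,A_{t-1})$ and $(t_1,t_2,T)=(2,3,5)$. With four time steps, the causal observations are not identifiable under any initial state interventions.*

We now return to the setting of [1], without Assumptions 1–3.

**Theorem 4.** *Assume (P1)–(P5), and intervene with any everywhere-positive density $\tilde P$.*

*(a) There is a relatively closed set $E\subset\{(w_0,w_1):w_0<w_1\}$, covered by countably many $C^1$ curves, with the following property. If $W\sim\mathcal U(w_0,w_1)$ and $(w_0,w_1)\notin E$, Algorithm 2 eventually retains every observation with an edge into an action.*

*(b) For every seed law, Algorithm 2 eventually masks $j$ if no $S_1^i$ is an ancestor of both $O_1^j$ and an action at a time $t\le H$.*

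Part (a) replaces a null set by a set of Hausdorff dimension at most one. Part (b) covers all observations whose masking is asserted in [1, Theorem 2 and Proposition 3]. Section V shows why the test had to change.

**Proposition 5.** *There is a system satisfying (P1)–(P5) and Assumptions 2–3, with edges $O_t\to A_t$, that has the following property. Whenever $w_1-w_0$ is a positive integer, its trajectories have the same law as those of a system with no edges, under every initial state intervention.*

Any rule that masks pure noise therefore fails on these lines of seed parameters. So dimension one is optimal in Theorem 4, and graph invariance cannot replace Assumption 1 in Theorem 1.

## V. EXAMPLES

### A. Systems

**An unread gauge.** Let $S_t\to O_t^1\to A_t$ and $S_t\to O_t^2$, and let $W$ be a parent of every $O_t^2$ and $A_t$. Barring cancellations, $S_1$ is dependent on both $O_1^2$ and $A_1$, so the rule of [1] retains the gauge $O^2$. No observed set blocks the path $O_t^2\leftarrow W\to A_t$. Nevertheless, the gauge is passive, and Theorem 1 masks it under Assumptions 1–3.

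**Two interacting states.** Let the seed have no children and the time steps be independent. Let $S_t^1,S_t^2$ be independent, each with density $1+\bar s/2$, and set

$$
e(o\mid s)=1+\tfrac12\bar s^1\bar s^2\bar o,\qquad q(a\mid o)=1+\tfrac12\bar o\bar a,
$$

where superscripts are coordinate indices. The graph is $S^1_t\to O_t\leftarrow S_t^2$, $O_t\to A_t$.

Integrating out a state replaces its $\bar s^i$ by $1/6$. Integrating out $o$ gives the factor $1+\bar s^1\bar s^2\bar a/12$. After marginalizing to any d-connected pair and its conditioning set, exactly one factor contains both members of the pair. That factor is one plus a nonzero monomial, so it does not split. The system is therefore faithful, and it satisfies the assumptions of [1].

Now draw $S_1$ uniformly. Then $O_1$ is independent of each $S_1^i$ separately, so both Hoeffding statistics tend to zero. The algorithm of [1] eventually masks the only causal observation, for every seed law and every $\gamma>0$. Thus Theorem 1 of [1] does not hold as printed. Its proof does not account for the intervention changing the law of the other state coordinates. Algorithms 1 and 2 both retain this observation.

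### B. Discussion

Assumptions 1–3 neither imply nor follow from (P1)–(P5), which is why we give both Theorems 1 and 4. Positivity excludes deterministic experts. A nuisance that feeds later observations need not be passive and may be retained. The signal $\Delta_j$ can be very small, and the constants in Theorem 2 can be exponential in $T$. Our results concern the mask; we report no experiments and claim no bound on closed-loop cost.

## VI. CONCLUSION

With invariant positive mechanisms and controllable dynamics, no seed distribution can conceal an expert's use of an observation. A single exchange test then retains all causal observations and removes all passive ones, at the minimax rate. With graph invariance alone, a resampling test is conservative outside countably many curves of seed parameters, and such curves are unavoidable.

## APPENDIX: PROOFS FOR SECTION IV

We begin with three lemmas under Assumptions 1–3.

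Let $g_{w,s}$ be the density of $V$ given $(W,S_1)=(w,s)$. It is a product of at most $3T$ transition, sensor and policy factors. The density $g=\mathbb E g_{W,S_1}$ of $V$ is bounded by $K=B^{3T}$ and is continuous by dominated convergence.

Fix $j$ and write $v=(c,c',r)$, where $c=c_{t_1}$, $c'=c_{t_2}$, and $r$ lists the other coordinates. The map $\sigma=\sigma_j$ acts only on $r$ and preserves Lebesgue measure.

**Lemma 6.** *If $j$ is passive, then for almost every $w$,*

$$
g_{w,s}(v)=e_w^j(o_{t_1}^j\mid c)\,e_w^j(o_{t_2}^j\mid c')\,\rho_{w,s},\tag{4}
$$

*where $\rho_{w,s}$ is the density of the coordinates other than $o^j_{t_1},o^j_{t_2}$. In particular, $g=g\circ\sigma$ on $\{c=c'\}$.*

*Proof.* Feasibility does not involve observations, and $g_{w,s}$ vanishes on infeasible trajectories. On feasible trajectories, the policy factors at times after $H$ do not depend on observation $j$. The factors at times up to $H$ precede $t_1$. By (2), the two displayed factors are therefore the only ones that depend on $o^j_{t_1},o^j_{t_2}$. Integrating these two variables out identifies $\rho_{w,s}$. When $c=c'$, (4) is symmetric in them. ∎

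Split the window $x_{t-H..t+H}$, for $t>H$, into

$$
y=(x_{t-H..t-1},s_t,o_t^{-j}),\qquad u=o_t^j,\qquad z=(a_t,x_{t+1..t+H}).
$$

Let $Q_w(z\mid y,u)$ be the product of the factors that generate $z$. It is a probability density in $z$. Put

$$
F_w(y,u,z)=e_w(o_t\mid x_{t-H..t-1},s_t)\,Q_w(z\mid y,u).
$$

By Assumption 1, $F_w$ is the same function for all such $t$, and it contains every factor involving $u$. Define

$$
D_w=F_w(y,u,z)F_w(y,u',z')-F_w(y,u',z)F_w(y,u,z').
$$

**Lemma 7.** *Let $j$ be causal and fix an action $a_1$. There are a feasible $y$, values $u,u',z,z'$ and a state $s_2$ such that*

$$
\mathbb P\big(D_W\ne0,\ p(s_2\mid S_1,a_1)>0\big)>0.
$$

*Proof.* Fix a seed $w$ as in the definition of a causal observation. There are two feasible histories with different action densities that differ only in observation $j$ at some lag $\ell\in\{0,\dots,H\}$. Call the two values $u,u'$. Place that entry at time $t$ and the action at time $t+\ell$.

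By Assumption 3, every state has a feasible predecessor. We can therefore extend both histories backward to time $t-H$ in the same feasible way. This fixes $y$ and the part $z_0$ of $z$ that precedes $a_{t+\ell}$, which is empty if $\ell=0$.

Under both $Q_w(\cdot\mid y,u)$ and $Q_w(\cdot\mid y,u')$, the marginal density at $z_0$ is positive. The conditional densities of $a_{t+\ell}$ at $z_0$ differ. Hence these are distinct probability densities, and so are linearly independent. Some $2\times2$ minor, at points $z,z'$, is then nonzero. Since $e_w>0$, we obtain $D_w\ne0$.

For any $s_1$, there is also an $s_2$ with $p(s_2\mid s_1,a_1)>0$. For fixed $(w,s_1)$, all these conditions on $(y,u,u',z,z',s_2)$ are open. They therefore hold at a rational tuple. There are countably many rational tuples, so one of them works with positive probability. ∎

**Lemma 8.** *If $j$ is causal, then $g(v)\ne g(\sigma v)$ for some $v$ with $c=c'$.*

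*Proof.* Take the values from Lemma 7. Fill the windows centered at $t_1,\dots,t_4$ with

$$
(y,u_1,z),\quad(y,u_2,z'),\quad(y,u_3,z),\quad(y,u_4,z').
$$

Window $k$ occupies times $(k-1)G+R+2$ through $kG+1$.

Start the trajectory with any $o_1$, followed by $a_1$ and $s_2$. Join $s_2$ to the first state of $y$ by $R$ feasible transitions. After each of the first three windows, choose a feasible next state and join it to the first state of $y$ in the same way. Fill the remaining observations arbitrarily. None of these choices depends on $u_1,\dots,u_4$ or on $(w,s_1)$. The context is part of $y$, so $c=c'$.

The conditional density of this trajectory is

$$
\kappa(w,s_1)\,F_w(y,u_1,z)F_w(y,u_2,z')F_w(y,u_3,z)F_w(y,u_4,z').
$$

Here $\kappa\ge0$ collects the remaining factors and does not involve any $u_k$. By construction and Assumption 2, $\kappa>0$ whenever $p(s_2\mid s_1,a_1)>0$.

Write $g[u_1,u_2,u_3,u_4]$ for $g$ at this trajectory. Expanding the square gives

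$$
\begin{aligned}
&\big(g[u,u',u,u']-g[u',u,u,u']\big)-\big(g[u,u',u',u]-g[u',u,u',u]\big)\\
&\qquad=\mathbb E\big[\kappa(W,S_1)D_W^2\big].
\end{aligned}\tag{5}
$$

The right side is positive by Lemma 7. Each parenthesis on the left has the form $g(v)-g(\sigma v)$ with $c=c'$, so one of them is nonzero. ∎

We turn to the main results.

### Proof of Theorem 1

Let $\theta_m$ be the mean of a summand in (3). A change of variables gives $\theta_m=\int I_m\Psi$, where $\Psi=(g-g\circ\sigma)\Phi$. Define

$$
\theta=\iint\Psi(c,c,r)\,dc\,dr,\qquad\Delta_j=\|\theta\|.
$$

Integration against $I_m$ averages $c'$ over the cube containing $c$. Since $\Psi$ is uniformly continuous, $\theta_m\to\theta$.

If $j$ is passive, Lemma 6 gives $\theta=0$. If $j$ is causal, Lemma 8 and continuity show that $(g-g\circ\sigma)\,dc\,dr$ is a nonzero signed measure on $\{c=c'\}$. Its kernel embedding $\theta$ is nonzero.

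Since $\int I_m=1$, we have $\mathbb EI_m(V)\le K$. Thus (1) applies with

$$
M=2m^d,\qquad\tau^2=4Km^d.\tag{6}
$$

Here $m^d\le2^d\sqrt N$. Taking $\delta=N^{-2}$ and applying the Borel–Cantelli lemma, we get almost surely

$$
\big|\hat\Delta_j-\|\theta_m\|\big|=O\big(N^{-1/4}\sqrt{\log N}\big).\tag{7}
$$

Hence $\hat\Delta_j\to\Delta_j$, which also proves (a) and (c).

For (b), the $L_1$ distance between $e_w^j(\cdot\mid c)\otimes e_w^j(\cdot\mid c')$ and its transpose is at most $2\omega(\|c-c'\|_\infty)$. By (4),

$$
\|\theta_m\|\le\int I_m|g-g\circ\sigma|\le2\omega(1/m)\,\mathbb EI_m(V)\le2K\omega(1/m).
$$

This is $o(1/\log N)$, because $\log m\ge(\log N)/(2d)$. Together with (7), it proves (b). ∎

### Proof of Theorem 2

**(a)** We first show that $\|\theta_m-\theta\|=O(m^{-2\beta})$.

Fix $w,s_1,r$. Each factor of $g_{w,s_1}$ involves at most $H+1$ consecutive times. The coordinates of $c$ have times at most $t_1$, and those of $c'$ have times at least $t_1+H+R+1$. No factor involves both, so $g_{w,s_1}=f(c)f'(c')$ for two products of factors $f,f'$.

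The maps $U(c)=f(c)\Phi(c)$ and $U'(c)=f'(c)\Phi(c)$ are $\beta$-Hölder, with constants uniform in $w,s_1,r$. Moreover,

$$
g_{w,s_1}(v)\big(\Phi(v)-\Phi(\sigma v)\big)=U(c)\otimes U'(c')\otimes\big(\Phi(r)-\Phi(\sigma r)\big).
$$

Let $P_m$ denote averaging over each cube. Then

$$
\begin{aligned}
\int U\otimes U'\,dc-\iint I_m\,U(c)\otimes U'(c')\,dc\,dc'
&=\int\big(U\otimes U'-P_mU\otimes P_mU'\big)\,dc\\
&=\int(U-P_mU)\otimes(U'-P_mU')\,dc.
\end{aligned}
$$

The last expression has norm $O(m^{-2\beta})$. Integrating over $r$ and $(W,S_1)$ proves the bias bound.

Choose $C_1$ so that the bias is at most $\Delta/8$. Then $m^d=O(\Delta^{-d/(2\beta)})$. For large $C_2$, (1) and (6) bound the sampling error by $\Delta/8$ with probability at least $1-\delta/d_{\mathcal O}$. A union bound gives $|\hat\Delta_j-\Delta_j|\le\Delta/4$ for all $j$, which proves (a).

**(b)** We place a shared random perturbation in two mechanisms, a technique used in [16]. In both systems, $p\equiv1$ and the first $H$ sensors and policies are uniform. Write $o_t,a_t$ for the first observation and action coordinates. All other coordinates are independent and uniform.

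In system 1, the sensor is uniform and the policy is $1+\epsilon\bar o_t\bar a_t$ for $t>H$. Observation 1 is causal, and the density of $V$ is

$$
g_1=\prod_{t>H}(1+\epsilon\bar o_t\bar a_t).
$$

As $\epsilon\to0$, uniformly,

$$
(g_1-g_1\circ\sigma)/\epsilon\ \to\ (\bar o_{t_1}-\bar o_{t_2})(\bar a_{t_1}-\bar a_{t_2}).
$$

The limit is not identically zero on $\{c=c'\}$. Hence $\Delta_1\ge c_0\epsilon$ for small $\epsilon$ and a constant $c_0>0$. Take $\epsilon=\Delta/c_0$.

For system 0, put

$$
\psi(x)=\prod_{i=1}^d\cos(\pi x_i/2)\,\mathbf 1\{|x_i|\le1\},
$$

so that $\sum_{k\in\mathbb Z^d}\psi(x-k)^2=1$. Let the seed consist of independent fair signs $\zeta_k$, and set

$$
f_w(c)=\sqrt\epsilon\sum_k\zeta_k\,\psi(c/h-k),\qquad h=(\Lambda\sqrt\epsilon)^{1/\beta}.
$$

For $t>H$, use the sensor $1+f_w(c_t)\bar o_t$ and the policy $1+f_w(c_t)\bar a_t$. Observation 1 is passive.

At most $2^d$ terms of $f_w$ are nonzero at any point. So $f_w=O(\sqrt\epsilon)$, with Lipschitz constant $O(\sqrt\epsilon/h)$. Its Hölder constant is therefore $O(\sqrt\epsilon h^{-\beta})=O(1/\Lambda)$. For a large constant $\Lambda$ and small $\epsilon$, both systems lie in $\mathcal C$.

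The density of $V$ in system 0 is

$$
g_0=\mathbb E\prod_{t>H}\big(1+f_W(c_t)\bar o_t\big)\big(1+f_W(c_t)\bar a_t\big).
$$

Each $f_W(c)$ has mean zero and variance $\epsilon$. Values at points that are pairwise more than $2h$ apart in the sup norm use disjoint sets of signs, and so are independent. Thus $g_0=g_1$ unless two contexts are within $2h$ of each other.

The contexts are disjoint blocks of coordinates, so that exceptional set has volume $O(h^d)$. Both densities are $1+O(\epsilon)$ everywhere, since terms linear in $f_W$ have mean zero. Consequently,

$$
\mathrm{KL}(g_0\|g_1)\le\int\frac{(g_0-g_1)^2}{g_1}=O(\epsilon^2h^d)=O\big(\Delta^{2+d/(2\beta)}\big).
$$

Neither density depends on $s_1$. By the chain rule, $N$ trajectories have $N$ times this divergence, even with adaptive initial states. A rule with both errors at most $1/3$ requires total variation distance at least $1/3$. Pinsker's inequality gives the claim. ∎

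### Proof of Proposition 3

Lemma 6 and the proof of Theorem 1 apply unchanged with $(t_1,t_2,T)=(2,3,5)$, once Lemma 8 is replaced.

Let $j$ be causal. The linear independence and countability arguments of Lemma 7 give fixed $s,o^{-j},u,u',a,a'$ for which

$$
D_w=q_w(a\mid u)q_w(a'\mid u')-q_w(a\mid u')q_w(a'\mid u)
$$

is nonzero with positive probability. The arguments $s,o^{-j}$ are suppressed here.

Use these values of $s,o^{-j}$ at times $2,\dots,5$, fix any $o_1$, and take

$$
(a_1,\dots,a_5)=(a,a,a',a',a),\qquad(u_1,u_2,u_3,u_4)=(o_2^j,o_3^j,o_5^j,o_4^j).
$$

Then $c_2=c_3=(s,a)$ and $c_4=c_5=(s,a')$. The product of the sensor factors is therefore the same at all four points in (5), and we absorb it into $\kappa>0$. The remaining factors are

$$
q_w(a\mid u_1)\,q_w(a'\mid u_2)\,q_w(a\mid u_3)\,q_w(a'\mid u_4).
$$

So (5) holds with a positive right side, as required.

For the second claim, take scalar variables, $p\equiv1$, and uniform $O_1,A_1$. For $t\ge2$, set

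$$
e_w(o)=1+\tfrac12\bar o\cos w,\qquad q_w(a\mid o)=1+\frac{\bar a\sin w}{2e_w(o)}.
$$

Their product is $1+\frac12(\bar o\cos w+\bar a\sin w)\ge1-1/\sqrt2$, so the assumptions hold.

If $W\sim\mathcal U(0,2\pi)$, the observation is causal. If $W$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$, then $q_W$ ignores $o$ and the observation is passive.

Given $w$ and $s_1$, the density of four time steps is a trigonometric polynomial in $w$ of degree at most three. Both seed laws give $\exp(\mathrm ikW)$ mean zero for $1\le|k|\le3$. The two trajectory laws therefore coincide for every $s_1$. ∎

### Proof of Theorem 4

For a state index $i$ and a node $Y$, define

$$
\eta(w)=\mathbb E\big[\Phi(S_1,Y)-\Phi(\tilde S^{(i)},Y)\mid W=w\big].
$$

By (P4) and dominated convergence, $\eta$ is continuous. By (1) and Borel–Cantelli, the sample mean in Algorithm 2 is almost surely within $O(\sqrt{\log N/N})$ of $\mathbb E\eta(W)$. Thus, eventually, $i$ reaches $Y$ exactly when $\mathbb E\eta(W)\ne0$.

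If $S_1^i$ is not an ancestor of $Y$, then $K_w^Y(s)$ does not depend on $s^i$. The two pairs in the definition of $\eta$ have the same law, so $\eta\equiv0$. This proves (b).

Suppose $S_1^i$ is an ancestor of $Y$. We claim that $\eta$ never vanishes. If $\eta(w)=0$, then $(S_1,Y)$ and $(\tilde S^{(i)},Y)$ have the same law given $W=w$. In the second pair, the conditional law of $Y$ given $\tilde S^{(i)}=s$ depends only on $s^{-i}$. Since $\tilde P$ has positive density, $K_w^Y(s)$ agrees Lebesgue-almost everywhere with a function of $s^{-i}$. By Fubini's theorem and continuity, it is constant in $s^i$ everywhere. This contradicts (P5).

The set

$$
E_{i,Y}=\Big\{(w_0,w_1):w_0<w_1,\ \int_{w_0}^{w_1}\eta(w)\,dw=0\Big\}
$$

is relatively closed. At any of its points $(w_0^*,w_1^*)$, consider the $C^1$ function

$$
(w_0,w_1)\mapsto\Big\langle\eta(w_1^*),\int_{w_0}^{w_1}\eta(w)\,dw\Big\rangle.
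$$

It vanishes on $E_{i,Y}$, and its $w_1$-derivative at that point is $\|\eta(w_1^*)\|^2>0$. By the implicit function theorem, $E_{i,Y}$ is locally contained in a $C^1$ curve. Countably many such neighborhoods cover it.

Let $E$ be the finite union of these sets, over the tested pairs in which $S_1^i$ is an ancestor of $Y$. If observation $j$ has an edge into an action, (P1)–(P3) give a path $S_1^i\to O_1^j\to A_t^k$ with $t\le H$. Outside $E$, the index $i$ eventually reaches both $O_1^j$ and $A_t^k$. This proves (a). ∎

### Proof of Proposition 5

Take scalar variables and $p\equiv1$. We arrange the mechanisms as a classical Riesz product:

$$
e_{t,w}(o\mid s)=1+\tfrac12\cos2\pi(4^tw+o-s),
$$

$$
q_{t,w}(a\mid o)=1+\tfrac12\cos2\pi(2\cdot4^tw+a-o).
$$

At every time, the edges are $S_t\to O_t\to A_t$, $W\to O_t$ and $W\to A_t$. Properties (P1)–(P4) and Assumptions 2–3 follow directly.

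The descendants of $S_1$ are $O_1$ and $A_1$. Given $w$ and $S_1=s$, their densities are $e_{1,w}(o\mid s)$ and $1+\frac18\cos2\pi(12w+a-s)$. Both vary with $s$, so (P5) holds.

Expand the density of any finite trajectory, given $w$ and $s_1$, into complex exponentials in $w$. Apart from the constant term $1$, each frequency is a nonempty signed sum of distinct powers of two, and hence a nonzero integer. All such terms average to zero over an interval of integer length.

The averaged density is therefore identically $1$, for every $s_1$. This is the density of the system whose later variables are independent and uniform. ∎
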